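# On the Sum-Rate Capacity of the M-User Poisson Multiple Access Channel with a Sampled Dead-Time Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the peak-limited Poisson multiple access channel (MAC) whose receiver has dead time $\tau$ and takes one-bit samples at least $\tau$ apart. Jiang, Gong, Wang and Xu found its sum-rate capacity for two users under the condition $\tau(A_1+A_2+\Lambda_0)\le\ln2$. We remove both restrictions. For any number of users, peak powers, background rate and dead time, the capacity is the maximum over one scalar of the value of an explicit strictly concave program. The active users are exactly those above a power threshold, and users of equal power have equal duty cycles. If there are at most three users, or if the largest peak power is at least $4/\tau$, the Karush–Kuhn–Tucker (KKT) conditions have exactly one solution. Uniqueness fails in general: some symmetric channels have two capacity-achieving inputs.

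## I. Introduction

Weak optical signals are detected by counting photons, and the usual model for such links is the Poisson channel [2]. A practical counter cannot separate photons that arrive within its dead time. It is natural to ask how several users should share such a counter. Because the users choose their inputs independently, this optimization problem is not convex.

For an ideal counter, Lapidoth and Shamai [3] found the two-user capacity region and the throughput of many identical users. Ain-ul-Aisha, Lai, Liang and Shamai [4], [5] solved the sum-rate problem for two unequal users through the KKT conditions. Jiang, Gong, Wang and Xu [1] carried that method over to a sampled receiver with dead time. Their main result [1, Theorem 2] gives the two-user capacity as the best of four candidates when $\tau(A_1+A_2+\Lambda_0)\le\ln2$. They note that the method is hard to extend, and they leave more than two users open, even at equal powers.

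The general theory of binary MACs also stops at two users. Watanabe [6] proved that the KKT conditions are sufficient for a class of two-user binary channels that includes the monotone ones, so two-user sufficiency is not new here. An extension to any number of users was claimed in [7]. Bühler and Wunder [8] refuted that claim with a non-monotone two-user channel, and they reduced the two-user problem to one variable.

This paper treats $M$ unequal users without the small-dead-time condition. Theorems 1 and 2 show that every KKT point has a threshold form, and they bound the threshold explicitly. This confines the KKT points with a given output distribution to an explicit convex set. We prove that the mutual information is strictly concave on that set, and obtain our main result, Theorem 3. Theorem 4 gives two regimes with a unique KKT point. Theorem 5 shows that uniqueness can fail, even under the $M$-user version of the condition in [1].

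Section II gives the model. Sections III and IV treat general and symmetric users with one transmitter each (SISO). Section V treats several transmitters per user (MISO), and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

We use the model of [1]. User $m\in\{1,\dots,M\}$ emits photons at a rate between $0$ and $A_m$, where $A_1\ge\dots\ge A_M>0$. The background rate is $\Lambda_0\ge0$. The receiver samples with period $T_s\ge\tau>0$. A sample $Z$ equals $1$ if a photon arrived during the preceding window of length $\tau$, and $0$ otherwise. The windows are disjoint, so the channel is memoryless.

Put $\alpha_m=\tau A_m$, $a_m=e^{-\alpha_m}$, $\lambda=\tau\Lambda_0$ and $q_0=e^{-\lambda}$. We call $\alpha_m$ the normalized peak of user $m$. Let $X_m\in[0,\alpha_m]$ be the integral of that user's rate over a window. Then
$$\mathbb P(Z=0\mid X_1,\dots,X_M)=Q:=\exp\Big(-\lambda-\sum_mX_m\Big).$$
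Let $h$ be the binary entropy in nats. By the MAC coding theorem [9, Sec. 15.3], the sum-rate capacity is
$$C=\frac1{T_s}\max\{h(\mathbb EQ)-\mathbb Eh(Q)\},\tag{1}$$
where the maximum is over independent $X_1,\dots,X_M$. We write $z^+=\max\{z,0\}$.

## III. SISO Capacity for M Users

### A. Optimality Conditions

The first step is the on–off reduction of [1], [3].

**Lemma 1.** The maximum in (1) is attained, and only by inputs with $X_m\in\{0,\alpha_m\}$ for all $m$.

*Proof.* Replace each $e^{-X_m}$ in turn by a variable on $\{a_m,1\}$ with the same mean. This preserves $\mathbb EQ$. By strict concavity of $h$, it lowers $\mathbb Eh(Q)$ unless $X_m$ was already on–off. The on–off inputs form a compact set. ∎

Let $\mu_m=\mathbb P(X_m=\alpha_m)$ be the duty cycle, and let $I$ be the objective in (1). User $m$ is *active* if $\mu_m>0$ and *silent* otherwise. The function $I$ is strictly concave in each $\mu_m$ separately. Thus a KKT point in $[0,1]^M$ is a point that no user can improve alone.

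We change variables to the *loads*
$$t_m=-\ln\big(1-\mu_m(1-a_m)\big)\in[0,\alpha_m],\qquad S=\sum_mt_m.$$
Then $q:=\mathbb P(Z=0)=e^{-\lambda-S}$, so the total load $S$ determines the output distribution. Put $p=1-q$.

**Theorem 1.** At every KKT point there is exactly one $\beta>0$ such that the derivative of $I$ in the duty cycle of an added silent user of normalized peak $\beta$ is zero. This threshold has the following properties.

(a) User $m$ is active if and only if $\alpha_m>\beta$. In that case
$$\tfrac12(\alpha_m-\beta)<t_m<\min\{\alpha_m-\beta,\ \tfrac12\alpha_m,\ 1\}.$$

(b) If $\alpha_i=\alpha_j$, then $\mu_i=\mu_j$. If $\alpha_i>\alpha_j>\beta$, then $\mu_i>\mu_j$ and
$$\tfrac12(\alpha_i-\alpha_j)<t_i-t_j<\alpha_i-\alpha_j.$$

*Proof.* See Appendix A-B.

Let $B$ be the unique positive root of
$$\sum_m\big((A_m-B)^+\big)^2=4B^2+6\Lambda_0B.\tag{2}$$
It does not depend on $\tau$.

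**Theorem 2.** Every KKT point satisfies $\beta\ge\tau B$ and $0<S<2$.

*Proof.* See Appendix A-C.

For example, if $\Lambda_0=0$ then $B\ge A_1/3$. A user with at most one third of the largest power is then silent for every dead time.

### B. The Capacity Formula

For $S>0$, let $\gamma$ be the smallest number in $[\tau B,\infty)$ with $\sum_m(\alpha_m-\gamma)^+\le2S$. Put $\delta_m=(\alpha_m-\gamma)^+$. Let $\mathcal K_S$ be the set of load vectors satisfying
$$\sum_mt_m=S,\qquad0\le t_m\le\min\{\delta_m,\tfrac12\alpha_m\},\qquad\sum_m\max\{\delta_m-t_m,\ t_m-\tfrac12\delta_m\}^2\le\frac14\sum_m\delta_m^2.\tag{3}$$
This set is compact and convex. Values of $S$ for which it is empty are ignored.

**Theorem 3 (main result).** Let $M\ge1$, $T_s\ge\tau>0$, $\Lambda_0\ge0$ and $A_1,\dots,A_M>0$ be arbitrary. Then $I$ is a strictly concave function of the loads on every $\mathcal K_S$. A KKT point of total load $S$ belongs to $\mathcal K_S$ and is the unique maximizer of $I$ there. Consequently
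$$\boxed{\,C=\frac1{T_s}\max_{0<S<2}\ \max_{t\in\mathcal K_S}I\,}\tag{4}$$
and distinct KKT points have distinct output distributions.

*Proof.* See Appendix A-D.

All the non-convexity of the problem therefore lies in one scalar, however many users there are. No enumeration of active sets is needed.

### C. When Is the KKT Point Unique?

**Theorem 4.** Assume one of the following:

(a) at most three users have $A_m\ge B$, which always holds if $M\le3$;

(b) $\tau A_1\ge4$, with $M$ arbitrary.

Then there is exactly one KKT point, and it achieves $C$. Optimizing the duty cycles one at a time, in cyclic order, converges to it from every starting point.

*Proof.* See Appendix A-E.

This yields an exact test for single-user transmission, whose necessity for two users is [1, Proposition 2]. When user 1 transmits alone, the optimum is
$$q^*=\Big[1+\exp\frac{h(q_0)-h(a_1q_0)}{q_0(1-a_1)}\Big]^{-1},\qquad\mu^*=\frac{q_0-q^*}{q_0(1-a_1)}.$$
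Let $D(\cdot\|\cdot)$ be the binary divergence.

**Corollary 1.** Let $M\ge2$ and assume (a) or (b) of Theorem 4. Single-user transmission achieves $C$ if and only if
$$(1-\mu^*)D(a_2q_0\|q^*)+\mu^*D(a_1a_2q_0\|q^*)\le D(q_0\|q^*).$$

*Proof.* By (5) below, the inequality says $\partial I/\partial\mu_2\le0$ at $(\mu^*,0,\dots,0)$. By (7), the same then holds for all weaker users. So the inequality holds exactly when this point is a KKT point. Apply Theorems 1 and 4. ∎

### D. The Limit τ → 0

Let $\phi(z)=z\ln z$ and $\Xi=\Lambda_0+\sum_mX_m/\tau$. The sum rate of on–off inputs with an ideal counter is $I_0=\mathbb E\phi(\Xi)-\phi(\mathbb E\Xi)$ [3], [4]. Let $\mathcal K_S^0$ be the set (3) computed with $\tau=1$.

**Corollary 2.** As a function of the mean powers $(A_m\mu_m)_m$, the rate $I_0$ is concave on every $\mathcal K^0_S$, and
$$\max_\mu I_0=\sup_{S>0}\max_{\mathcal K_S^0}I_0.$$

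*Proof.* See Appendix A-F.

Thus the reduction also applies to the single-antenna problem of [4] with any number of unequal users.

## IV. SISO Capacity for Symmetric Users

Theorem 1(b) settles the extension suggested in [1]. Its counterpart for an ideal counter is due to [3].

**Corollary 3.** If all $a_m$ equal $a$, every optimal input uses one common duty cycle, and
$$C=\frac1{T_s}\max_{0\le\mu\le1}\Big\{h\big(q_0(1-\mu+\mu a)^M\big)-\sum_{k=0}^M\binom Mk\mu^k(1-\mu)^{M-k}h(q_0a^k)\Big\}.$$

For two users the common duty cycle is also unique [1]. That property does not extend to all $M$.

**Theorem 5.** There are parameters with $A_1=\dots=A_M=1$ and $\tau(M+\Lambda_0)\le\ln2$ for which two different duty cycles achieve $C$. There are also such parameters for which some KKT point is not optimal.

*Proof.* See Appendix A-G.

In particular, the outer maximum in (4) can be attained at more than one value of $S$.

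## V. MISO Capacity for M Users

Suppose user $m$ has transmitters with peak powers $A_{m1},\dots,A_{mJ_m}$. The following statement extends [1, Theorem 5] to all $M$ and all $\tau\le T_s$.

**Corollary 4.** The sum-rate capacity is given by (4) with $A_m=\sum_jA_{mj}$. In an optimal input, during each window, the transmitters of a user are either all off or all at peak power.

*Proof.* The channel depends on user $m$ only through its total integrated rate, which ranges over $[0,\tau A_m]$. By Lemma 1 only the two endpoints are used. ∎

## VI. Conclusion

For any number of users, the sum-rate capacity of this channel is a scalar maximum of strictly concave programs. The KKT point is unique for up to three users and whenever $\tau A_1\ge4$, but not always. We have not determined the smallest number of users for which uniqueness fails.

## Appendix A: Proofs of the Main Results

### A. Preliminaries

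Fix $\mu\ne0$, so that $0<q<1$, and put $x_m=e^{t_m}$. A subscript $-m$ means that user $m$ is omitted.

**Divergence form.** Let $\psi(z)=D(z\|q)$ and
$$F_a(z)=\psi(az)-\psi(z)=-\int_a^1z\psi'(sz)\,ds,\qquad F_a''(z)=-\frac{1-a}{z(1-z)(1-az)}<0.$$
For duty cycles $\nu$, put $\Phi(\nu)=\mathbb E_\nu\psi(Q)$, with $\psi$ held fixed. Then $I(\nu)=\Phi(\nu)-\psi(\mathbb E_\nu Q)$, so at $\mu$,
$$\frac{\partial I}{\partial\mu_m}=\frac{\partial\Phi}{\partial\mu_m}=\mathbb EF_{a_m}(Q_{-m}).\tag{5}$$

Let $\eta(\alpha)=1-\alpha/(e^\alpha-1)$, which is the average of $-\ln s$ over $[e^{-\alpha},1]$. It is increasing and strictly concave, with $\eta(0)=0$, $\eta'(0)=\frac12$ and $\eta<1$.

The function $\chi(z)=-\psi'(qe^{-z})=\ln((e^z-q)/p)$ is increasing and concave, with $\chi(0)=0$ and $\chi'(0)=1/p$. For $a=e^{-\alpha}$ and $qe^{-z}\le1$, Jensen's inequality gives
$$F_a(qe^{-z})\le qe^{-z}(1-a)\,\chi(z+\eta(\alpha)).\tag{6}$$

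**Series form.** Weighting the input law $\nu$ by $Q/\mathbb E_\nu Q$ keeps the users independent. It replaces $\nu_m$ by
$$\hat\nu_m=\frac{a_m\nu_m}{1-\nu_m+a_m\nu_m}\le\nu_m.$$
In particular $\hat\mu_m=(x_m-1)/(e^{\alpha_m}-1)$. For real $n\ge0$ define
$$d_\alpha(n)=\frac{1-e^{-n\alpha}}{e^\alpha-1},\qquad c_\alpha=1+d_\alpha,\qquad\ell_m(n)=1-(x_m-1)d_{\alpha_m}(n)=1-\hat\mu_m(1-a_m^n),$$
$$L(n)=\frac{\mathbb EQ^{n+1}}q=q_0^n\prod_m\ell_m(n),\qquad y_m=\frac{x_md_{\alpha_m}}{c_{\alpha_m}},\qquad\omega_m=\frac{y_m}{1-y_m}=\frac{x_md_{\alpha_m}}{\ell_m}.$$
Note that $1+\omega_m=c_{\alpha_m}/\ell_m$. A silent user of normalized peak $\alpha$ has $\omega=d_\alpha$, which decreases in $\alpha$.

For $f$ with $f(0)=0$ write
$$\langle f\rangle=\sum_{n=0}^\infty\frac{L(n)f(n)}{n(n+1)}.$$
Here and below, quotients at $n=0$ are read as limits. The series of $(1-z)\ln(1-z)$ gives $I=h(q)+q\langle L-1\rangle$. The terms and their derivatives in $t$ are uniformly $O(n^{-2})$ near any point with all $\mu_m<1$. Since
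$$\partial_{t_m}q=-q,\qquad\partial_{t_m}L=-\omega_mL,\qquad\partial_{t_m}\omega_m=\omega_m(1+\omega_m),$$
at such points we obtain
$$\partial_{t_m}I=\rho-q\langle\omega_m\rangle,\qquad\rho:=-\ln p-I.\tag{7}$$

Differentiating $\ln(d_s/c_s)$ in $s$ gives
$$\ln\frac{y_i(n)}{y_j(n)}=t_i-t_j-\int_{\alpha_j}^{\alpha_i}g(n,s)\,ds,\qquad g(n,s)=1-\frac{\eta((n+1)s)-\eta(ns)}s.\tag{8}$$
By the properties of $\eta$, the function $g$ takes values in $(\frac12,1)$ and is strictly increasing in $n$. We also have the identity
$$(\omega_i-\omega_j)^2=\omega_i(1+\omega_i)\,\omega_j(1+\omega_j)\,4\sinh^2\big(\tfrac12\ln(y_i/y_j)\big).$$

Take for $j$ a silent user of normalized peak $\gamma>0$. For each user with $\delta_m=\alpha_m-\gamma\ge0$, put $e_m=\max\{\delta_m-t_m,\ t_m-\delta_m/2\}$. By (8), $|\ln(y_m/y_j)|\le e_m$. Summing over these users, Cauchy–Schwarz gives, for every real vector $v$,
$$\Big(\sum_mv_m(\omega_m-d_\gamma)\Big)^2\le c_\gamma d_\gamma\Big(\sum_m4\sinh^2\frac{e_m}2\Big)\sum_mv_m^2\omega_m(1+\omega_m).\tag{9}$$

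### B. Proof of Theorem 1

The origin is not a KKT point, because one user alone can make $I$ positive. For an active user, (5), concavity of $F_{a_m}$ and (6) give
$$0\le\mathbb EF_{a_m}(Q_{-m})\le F_{a_m}(qx_m)\le qx_m(1-a_m)\,\chi(\eta(\alpha_m)-t_m).$$
Thus $t_m\le\eta(\alpha_m)<\min\{\alpha_m/2,1\}$. In particular $\mu_m<1$. It follows that $I>0$ and that $q\langle\omega_m\rangle=\rho>0$ for every active user.

The map $\alpha\mapsto q\langle d_\alpha\rangle$ is continuous and strictly decreasing, and it tends to $0$ at infinity. As $\alpha\downarrow0$ it tends to
$$\sum_{n\ge0}\frac{\mathbb EQ^{n+1}}{n+1}\ge-\ln p>\rho.$$
So exactly one $\beta>0$ satisfies $q\langle d_\beta\rangle=\rho$.

A silent user has $\langle d_{\alpha_m}\rangle\ge\langle d_\beta\rangle$, so $\alpha_m\le\beta$. An active user has $\langle d_{\alpha_m}\rangle<\langle\omega_m\rangle=\langle d_\beta\rangle$, so $\alpha_m>\beta$. Adding silent users of normalized peak $\beta$ preserves $L$, $\rho$ and the KKT property. We call them *threshold users*.

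Let $\alpha_i\ge\alpha_j\ge\beta$, where $j$ may be a threshold user. Then $\langle\omega_i-\omega_j\rangle=0$, and the $n$th term has the sign of (8). If $\alpha_i=\alpha_j$, this forces $t_i=t_j$. Otherwise (8) is strictly decreasing in $n$, so it is positive at $n=0$ and eventually negative. Since $\frac12<g<1$, the remaining load bounds in (a) and (b) follow. With $j$ a threshold user, the sign at $n=0$ also gives
$$\frac{x_i\alpha_i}{e^{\alpha_i}-1}\ge\frac\beta{e^\beta-1}\qquad(\alpha_i\ge\beta).\tag{10}$$

Finally, let $\alpha_i>\alpha_j>\beta$. On the segment from $(\alpha_j,t_j)$ to $(\alpha_i,t_i)$ we have $t<\alpha/2$ and $dt/d\alpha>\frac12$. So $\mu=(1-e^{-t})/(1-e^{-\alpha})$ satisfies
$$\frac{d\ln\mu}{d\alpha}>\frac1{2(e^{\alpha/2}-1)}-\frac1{e^\alpha-1}>0.\qquad∎$$

### C. Proof of Theorem 2

Sums over users run over the active ones. Put
$$b=e^{-\beta},\qquad\epsilon=1-b,\qquad\Delta_m=\alpha_m-\beta,\qquad\zeta_m=\frac3{1+2\cosh t_m}\le1.$$
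We have $Q/q=\prod_mW_m$, where the $W_m\in\{a_mx_m,x_m\}$ are independent with mean $1$ and variance $\sigma_m^2=(x_m-1)(1-a_mx_m)$.

*Step 1: a variance bound.* Write $F=F_b$ and $U(z)=z(1-z)(1-bz)$, so that $F''=-\epsilon/U$. Applying (5) to a threshold user gives $\mathbb EF(Q)=0$. We claim that
$$0\le F(q)+\tfrac12q^2F''(q)\sum_m\zeta_m\sigma_m^2.\tag{11}$$

**Case 1: $U'(q)\le0$.** We use a moment comparison of the classical kind described in [10]. Let $P(z)=(z-q)\psi(z)$, which vanishes to third order at $q$. By Lemma 3, $P'''>0$ and $F'''/P'''$ is nonincreasing. The value $\kappa$ of this ratio at $q$ is at most $0$. The third derivative of $F-\kappa P$ is nonnegative to the left of $q$ and nonpositive to the right. Taylor's formula therefore gives
$$F(z)\le F(q)+F'(q)(z-q)+\tfrac12F''(q)(z-q)^2+\kappa P(z).$$
Since $\operatorname{Var}Q\ge q^2\sum_m\sigma_m^2$, it remains to show that $\mathbb EP(Q)=q(\Phi(\hat\mu)-\Phi(\mu))$ is nonnegative. We have
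$$\partial_{\nu_m}\Phi(\nu)=-\mathbb E_\nu[Q_{-m}]\int_{a_m}^1\mathbb E_{\hat\nu}\psi'(sQ_{-m})\,ds.$$
For active $m$, the integral vanishes at $\nu=\mu$. It is nonincreasing in every $\nu_j$, because $\psi'$ increases. Hence $\partial_{\nu_m}\Phi\le0$ on the segment from $\hat\mu$ to $\mu$, along which only active coordinates move. This gives $\Phi(\hat\mu)\ge\Phi(\mu)$.

**Case 2: $U'(q)>0$.** Now $\theta=qU'(q)/U(q)$ lies in $(0,1)$. Since $\ln U$ is concave in $\ln z$, we have $U(qw)\le U(q)w^\theta$. Define $\varphi$ by $\varphi''(w)=w^{-\theta}$ and $\varphi(1)=\varphi'(1)=0$. Then
$$F(qw)\le F(q)+qF'(q)(w-1)+q^2F''(q)\varphi(w).$$
For $W$ of mean one, $\mathbb E\varphi(W)=(\mathbb EW^{2-\theta}-1)/((2-\theta)(1-\theta))$. Each $\mathbb EW_m^{2-\theta}$ is at least $1$, so $\mathbb E\varphi(Q/q)\ge\sum_m\mathbb E\varphi(W_m)$.

Next, $\mathbb E\varphi(W_m)$ equals $\sigma_m^2$ times the second divided difference of $\varphi$ at $a_mx_m,1,x_m$. That difference is half the average of $\varphi''$ over uniform convex combinations of the three points. Jensen's inequality and $a_mx_m\le1/x_m$ give
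$$\mathbb E\varphi(W_m)\ge\frac{\sigma_m^2}2\Big(\frac{a_mx_m+1+x_m}3\Big)^{-\theta}\ge\frac{\zeta_m\sigma_m^2}2.$$
This proves (11) in both cases.

Now write $F(q)=\psi(bq)$ by Taylor's formula at $q$. Then (11) gives
$$\begin{aligned}\frac1\epsilon\sum_m\zeta_m\sigma_m^2&\le\int_0^1\frac{2(1-s)\,p(p+\epsilon q)}{(1-s\epsilon)(p+s\epsilon q)}\,ds\le\int_0^12(1-s)\frac{p+(1-s)\epsilon q}{1-s\epsilon}\,ds\\&=p+\int_0^1\frac{2\epsilon(1-s)}{1-s\epsilon}\big[(1-s)+p(2s-1)\big]ds.\end{aligned}$$
The term containing $2s-1$ has nonpositive integral, because $(1-s)/(1-s\epsilon)$ decreases. The remaining integral is at most $\epsilon$. It is also at most $\frac23\beta$, by Chebyshev's integral inequality for $2(1-s)^2$ and $\epsilon/(1-s\epsilon)$. Since $a_mx_m=be^{t_m-\Delta_m}$, we obtain
$$\sum_m\zeta_m(x_m-1)\Big(1+\frac{1-e^{t_m-\Delta_m}}{e^\beta-1}\Big)\le p+\min\{\epsilon,\tfrac23\beta\}.\tag{12}$$
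Comparing power series gives $\zeta_m\ge e^{-t_m^2/3}\ge e^{-t_m/3}$. Also $x_m-1\ge t_me^{t_m/2}$. Thus (12) implies $S\le p+\epsilon<2$.

*Step 2: one active user with $\alpha\le3\beta$.* Drop the index $m$ and put $r=t/\Delta$. We show that
$$\frac{1-r}r\ge\frac5{18}-\frac{3\beta}8.\tag{13}$$
The terms of $\langle\omega-d_\beta\rangle=0$ are first positive and then negative, and $\ell(\omega-d_\beta)=xd_\alpha c_\beta-d_\beta c_\alpha$. Divide these terms by the nonincreasing sequence $L/\ell$. Lemma 2 gives
$$x\sum_{n\ge0}\frac{d_\alpha c_\beta}{n(n+1)}\le\sum_{n\ge0}\frac{d_\beta c_\alpha}{n(n+1)}.$$
Write the factors as integrals, using $(1-e^{-n\alpha})/n=\int_0^\alpha e^{-nu}du$, and sum the geometric series. This yields
$$e^{\Delta-t}\ge\frac{\int_0^\alpha\!\int_0^\beta e^u(e^{u+v}-1)^{-1}dv\,du}{\int_0^\alpha\!\int_0^\beta e^v(e^{u+v}-1)^{-1}dv\,du}=\frac{\int_0^{2l}e^{\xi(z)}k(z)\,dz}{\int_0^{2l}k(z)\,dz}.$$
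Here $z=u+v$, $l=(\alpha+\beta)/2$, and
$$\xi(z)=(z-\beta)^+-(z-\alpha)^+,\qquad k(z)=\frac{e^{\min\{z,\beta\}}-e^{(z-\alpha)^+}}{e^z-1}.$$
The function $k$ is nonincreasing and at most $1$. Also $\xi\ge0$ and $\xi(z)+\xi(2l-z)=\Delta$. With $V=\int_l^{2l}k$, Jensen's inequality gives
$$\Delta-t\ge\frac{\int\xi k}{\int k}\ge\frac{\Delta V}{l+V},\qquad\text{that is,}\qquad\frac{1-r}r\ge\frac Vl.$$
Since $\beta\le l\le2\beta$, we have $k(z)\ge\min\{l/2,\ 2l-z\}\,(1/z-1/2)$ on $[l,2l]$. Therefore
$$\frac Vl\ge\tfrac12\ln\tfrac32+2\ln\tfrac43-\tfrac12-\tfrac3{16}l\ge\tfrac5{18}-\tfrac38\beta.$$

*Step 3: summation.* Insert $p\le\lambda+\sum_m(1-1/x_m)$ into (12) and multiply by $\beta$. We get $\sum_mR_m\le\beta\lambda+\frac23\beta^2$, where, with indices dropped,
$$R=\zeta(x-1)(1-e^{t-\Delta})\frac\beta{e^\beta-1}+\beta\,\frac{(x-1)^2}x\cdot\frac{2x+1}{x^2+x+1}.$$
We show that $R\ge\Delta^2/6$ for every active user. Again put $r=t/\Delta\in(\frac12,1)$. Since $1<x<e$, the second term of $R$ is at least $\frac47\beta t^2$. For the first term, $t<1$ gives
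$$\zeta(x-1)(1-e^{t-\Delta})\ge t(\Delta-t)e^{2t/3-\Delta/2}\ge\Delta^2Y(r),\qquad Y(r)=r(1-r)\min\{1,e^{2/3-1/(2r)}\}.$$
Using $\beta/(e^\beta-1)\ge1-\beta/2$ and $Y\le r(1-r)$, we find
$$\frac R{\Delta^2}\ge Y(r)+\beta r^2\Big(\frac47-\frac{1-r}{2r}\Big),$$
where the bracket is positive.

If $r\le\frac79$, log-concavity of $Y$ gives $Y(r)\ge\min\{e^{-1/3}/4,\ 14/81\}>\frac16$.

If $r>\frac79$, then $t<\alpha/2$ forces $\alpha<3\beta$, and the bracket is at least $\frac37$. So (13) gives
$$\frac R{\Delta^2}\ge r^2\Big(\frac5{18}-\frac{3\beta}8+\frac{3\beta}7\Big)\ge\frac5{18}\cdot\frac{49}{81}>\frac16.$$
Hence $\sum_m\Delta_m^2\le4\beta^2+6\lambda\beta$. By (2), $\beta\ge\tau B$. ∎

### D. Proof of Theorem 3

*Step 1: a KKT point lies in $\mathcal K_S$.* Theorems 1 and 2 give $\sum_m(\alpha_m-\beta)^+\le2S$ and $\beta\ge\tau B$. Hence $\gamma\le\beta$, and the linear constraints in (3) hold.

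By Theorem 1 we can write $t_m=f(\delta_m)$ with $f$ continuous and piecewise linear. We take $f$ to be zero on $[0,\beta-\gamma]$, with slopes in $[\frac12,1]$ afterwards and final slope $1$. Choose $\delta^*\ge\beta-\gamma$ with $f(\delta^*)=\delta^*/2$. Then $f(\delta)\le\delta/2$ below $\delta^*$, and $f(\delta)\ge\delta/2$ above it. We claim that, with $f=f(\delta)$,
$$\max\{\delta-f,\ f-\delta/2\}^2-\delta^2/4\le\delta^*(\delta/2-f).$$

If the first entry is the maximum, the left side is $(\delta/2-f)(3\delta/2-f)$. The second factor increases in $\delta$ and equals $\delta^*$ at $\delta^*$, which proves the claim.

Otherwise $f>\delta/2$, so $\delta>\delta^*$, and the left side is $-f(\delta-f)$. The claim then follows from $f\ge2f-\delta>0$ and $\delta-f\ge\delta^*/2$.

Summing over users and using $\sum_m\delta_m\le2S$ gives the last constraint in (3).

*Step 2: strict concavity.* Let $t\in\mathcal K_S$. Let $v\ne0$ have $\sum_mv_m=0$ and be supported on the users with $\delta_m>0$. Then $q$ is constant in the direction $v$, so
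$$\partial_v^2I=q\Big\langle\Big(\sum_mv_m(\omega_m-d_\gamma)\Big)^2-\sum_mv_m^2\omega_m(1+\omega_m)\Big\rangle.$$
Put $u=(\lambda+\gamma)/2$, $w=\gamma/2\le u$ and $z=e^{-\gamma}$. By (3) and $\gamma\ge\tau B$,
$$\sum_me_m^2\le\gamma^2+\tfrac32\lambda\gamma\le2u(u+w)\le4u^2.$$
In particular $e_m\le2u$. Since $\sinh s/s$ increases and $\tanh s/s$ decreases,
$$\sum_m4\sinh^2\frac{e_m}2\le2\Big(1+\frac wu\Big)\sinh^2u\le2\Big(1+\frac{\tanh w}{\tanh u}\Big)\sinh^2u=\frac{(1-zq_0)(1-z^2q_0)}{z(1+z)q_0}=:\Theta.$$
Now (9) gives
$$\partial_v^2I\le q\sum_mv_m^2\sum_{n\ge0}k_m(n)s_n,$$
where
$$s_n=q_0^n\big(\Theta c_\gamma(n)d_\gamma(n)-1\big),\qquad k_m(n)=\frac{c_{\alpha_m}(n)}{n+1}\cdot\frac{\omega_m(n)}n\prod_{j\ne m}\ell_j(n)>0.$$

The sequence $k_m$ is strictly decreasing. Its first factor is the average of $1,a_m,\dots,a_m^n$, and each $\ell_j$ is nonincreasing. For the middle factor, $t_m\le\alpha_m/2$ gives $\hat\mu_m<\frac12$. The derivative of $\omega_m$ in $n$ is proportional to $a_m^n/(1-\hat\mu_m+\hat\mu_ma_m^n)^2$, which therefore decreases. So $\omega_m$ is concave and $\omega_m(n)/n$ decreases.

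If $\lambda=0$, then $\Theta=(1-z)^2/z$ and $c_\gamma d_\gamma<z/(1-z)^2$, so every $s_n$ is negative. If $\lambda>0$, summing geometric series gives
$$\sum_{n\ge0}q_0^nc_\gamma(n)d_\gamma(n)=\frac{z(1+z)q_0}{(1-q_0)(1-zq_0)(1-z^2q_0)},$$
so $\sum_ns_n=0$. Since $c_\gamma d_\gamma$ increases, $s_n$ is first negative and then positive, and Lemma 2 applies. In both cases $\partial_v^2I<0$.

*Step 3: conclusion.* At a KKT point, the derivative of $I$ is nonpositive in every feasible direction. By Steps 1 and 2, the point is the unique maximizer on $\mathcal K_S$. Every global maximizer is a KKT point and has $0<S<2$. This proves (4). ∎

### E. Proof of Theorem 4

Fix a KKT point and let $\mathcal A=\{m:\alpha_m\ge\beta\}$. By (7), $\partial_{t_m}I$ is zero on $\mathcal A$ and strictly negative elsewhere. We show that the Hessian $H$ of $I$ in the loads of $\mathcal A$ is negative definite. The point is then a strict local maximum and is isolated among KKT points, so Lemma 4 completes the proof.

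Differentiating (7) gives, with $\sigma=\sum_mv_m$,
$$v^{\mathsf T}Hv=\sum_{i\ne j}G_{ij}v_iv_j-\frac qp\sigma^2,\qquad G_{ij}=q\langle\omega_i(1+\omega_j)\rangle=\rho+q\langle\omega_i\omega_j\rangle.$$
Keep $b=e^{-\beta}$ and $\epsilon=1-b$. We claim that for distinct $i,j\in\mathcal A$, threshold users included,
$$\frac{\bar G}3\le G_{ij}\le\bar G:=\frac{q\,\chi(3\beta/2)}{e^\beta-1}\le\frac32\cdot\frac\beta{e^\beta-1}\cdot\frac qp.\tag{14}$$

*Upper bound.* We have $G_{ij}=\partial_{t_i}\partial_{t_j}\Phi$. The function $\partial_{t_j}\Phi$ is affine in $e^{-t_i}$ and vanishes at the KKT point. Evaluate it with user $i$ always on, and put $z=\alpha_i-t_i\ge\beta$. Concavity of $F_{a_j}$ and (6) give
$$G_{ij}(1-e^{-z})\le\frac{F_{a_j}(qx_je^{-z})}{x_j(1-a_j)}\le qe^{-z}\chi\big(z+\eta(\alpha_j)-t_j\big)\le qe^{-z}\chi(3z/2).$$
The last step uses $\eta(\alpha_j)-t_j\le\beta/2$. Both $\chi(3z/2)/z$ and $z/(e^z-1)$ decrease, and $\chi(z)\le z/p$. The upper bounds in (14) follow.

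*Lower bound.* We have
$$G_{ij}=q\sum_{n\ge0}\frac L{\ell_i\ell_j}\cdot\frac{x_id_{\alpha_i}}n\cdot\frac{c_{\alpha_j}}{n+1}.$$
By Jensen's inequality the three factors are at least $(qx_ix_j)^n$, $\frac{x_i\alpha_i}{e^{\alpha_i}-1}a_i^{n/2}$ and $a_j^{n/2}$. Theorem 1 gives $x_m\sqrt{a_m}\ge\sqrt b$ on $\mathcal A$. Together with (10), this yields
$$G_{ij}\ge\frac\beta{e^\beta-1}\cdot\frac q{1-bq}.$$
Put $w=\epsilon q/p$. Then $w\le e$, because
$$0=-\mathbb EF_b(Q)\le q\int_b^1\psi'(s)\,ds\le q\int_b^1\ln\frac p{q(1-s)}\,ds=q\epsilon(1-\ln w).$$
We have $\chi(\beta)=\beta+\ln(1+w)$ and $1/\chi'(\beta)=1-bq=p(1+w)$. The tangent bound for $\chi$ at $\beta$, with $\epsilon\le\beta$, gives
$$\frac{\bar G}{G_{ij}}\le\frac12+p(1+w)+q\Big(1+\frac1w\Big)\ln(1+w)\le\frac12+\min\{1,4p\}+1.8(1-p)\le2.85.$$
This proves (14).

**Case (a).** Theorem 2 gives $|\mathcal A|\le3$, and (14) gives $q/p>\frac23\bar G$. Let $v\ne0$, padded with zeros to length three. If its entries share one sign, then
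$$v^{\mathsf T}Hv\le\big(\tfrac23\bar G-q/p\big)\sigma^2<0.$$
Otherwise we may assume $v_1,v_2\ge0>v_3$. With $V=v_1+v_2$ and $W=-v_3$,
$$\begin{aligned}v^{\mathsf T}Hv&\le\bar G\big(\tfrac12V^2-\tfrac23VW\big)-\frac qp(V-W)^2\\&=-\frac{\bar G}6(V-2W)^2-\Big(\frac qp-\frac23\bar G\Big)(V-W)^2<0.\end{aligned}$$

**Case (b).** Theorem 1 gives $\beta>\alpha_1-2t_1>2$. Applying (14) to two threshold users gives $\rho+q\langle d_\beta^2\rangle<q/(2p)$.

Apply (9) with $\gamma=\beta$. Here $e_m\le t_m<1$ and $S<2$, so
$$c_\beta d_\beta\sum_m4\sinh^2\frac{e_m}2\le\frac{8\sinh^2(1/2)}{4\sinh^21}<\frac12.$$
Put $R=\sum_mv_m(\omega_m-d_\beta)$. For $v\ne0$,
$$\begin{aligned}\sum_{i,j}G_{ij}v_iv_j&=\rho\sigma^2+q\langle(\sigma d_\beta+R)^2\rangle\\&\le2\sigma^2\big(\rho+q\langle d_\beta^2\rangle\big)+2q\langle R^2\rangle<\frac qp\sigma^2+\sum_mG_{mm}v_m^2.\end{aligned}$$
This says that $v^{\mathsf T}Hv<0$. ∎

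### F. Proof of Corollary 2

Uniformly for bounded $s\ge0$,
$$h(e^{-\tau s})=\tau s(1-\ln\tau)-\tau\phi(s)+O\big(\tau^2\ln(1/\tau)\big).$$
Also $t_m/\tau=A_m\mu_m+O(\tau)$. Hence, for fixed $M$ and peak powers,
$$I/\tau\to I_0\quad\text{uniformly in }\mu\text{ and in bounded }\Lambda_0.\tag{15}$$
The definitions give $\mathcal K_{\tau S}=\tau\mathcal K_S^0$. So in the variables $t/\tau$, Theorem 3 concerns sets that do not depend on $\tau$. Concavity and suprema pass to uniform limits. ∎

### G. Proof of Theorem 5

We use a many-user Poisson limit, as in [3]. Let $N$ be Poisson with mean $z$, and define
$$J_\Lambda(z)=\mathbb E\phi(\Lambda+N)-\phi(\Lambda+z).$$
Define $J^M_\Lambda(z)$ in the same way with a binomial $(M,z/M)$ variable. It equals $I_0$ at the common duty cycle $z/M$ when $\Lambda_0=\Lambda$.

Both functions are continuous in $\Lambda$, and Jensen's inequality shows that they are nonincreasing in $\Lambda$. The binomial law is below the Poisson law in convex order, so $J^M\le J$. By dominated convergence, $J^M\to J$ pointwise. The inequality $\ln u\le u-1$ gives $J_\Lambda(z)\le z/(\Lambda+z)$.

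Put $s=\Lambda+z$. For all $u\ge-1$,
$$\phi(1+u)=u+\sum_{k=2}^7\frac{(-u)^k}{k(k-1)}+O(u^8).$$
As $z\to\infty$, the central moments of $N$ of orders $2,\dots,8$ are
$$z,\quad z,\quad3z^2+z,\quad10z^2+z,\quad15z^3+O(z^2),\quad O(z^3),\quad O(z^4).$$
Taking $u=(N-z)/s$ gives, for fixed $\Lambda$,
$$J_\Lambda(z)=\frac12+\frac{1-6\Lambda}{12s}+\frac{1-4\Lambda}{12s^2}+O(s^{-3}).$$

This expansion allows the following choices, in order.

1. Choose $z_0$ with $J_{1/6}(z_0)>\frac12$, and then $\Lambda'>\frac16$ with $J_{\Lambda'}(z_0)>\frac12$.
2. Choose $z_1>z_0$ such that $J_{\Lambda'}<\frac12$ on $[z_1,\infty)$.
3. Choose $\Lambda''>\max\{\Lambda',2z_1\}$. Then $J_{\Lambda''}\le\frac13$ on $[0,z_1]$.
4. Choose $z_2>z_1$ with $J_{\Lambda''}(z_2)>\max\{\frac13,J_{\Lambda'}(z_1)\}$.

For a sufficiently large $M>z_2$, we then have
$$\max_{[z_1,M]}J^M_{\Lambda'}<J^M_{\Lambda'}(z_0),\qquad\max_{[0,z_1]}J^M_{\Lambda''}<J^M_{\Lambda''}(z_2),$$
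$$J^M_\Lambda(z_1)<J^M_\Lambda(z_2)\qquad\text{for all }\Lambda\in[\Lambda',\Lambda''].$$
By (15), these three inequalities hold for $I/\tau$ once $\tau$ is small. Fix such a $\tau$ with $\tau(M+\Lambda'')\le\ln2$.

The difference between the maxima of $I$ over $z\le z_1$ and over $z\ge z_1$ is continuous in $\Lambda_0$, and it changes sign on $[\Lambda',\Lambda'']$. So it vanishes at some $\Lambda_0$. By the third inequality, neither maximum is then attained at $z_1$. By Corollary 3, both maximizers achieve capacity.

At $\Lambda_0=\Lambda'$, the maximum over $[z_1,M]$ is interior, by the third inequality and because $I=0$ at $z=M$. By symmetry all partial derivatives vanish there. By the first inequality, this KKT point is not optimal. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 2.** Suppose $\sum_ns_n=0$, with $s_n\le0$ for $n\le n_0$ and $s_n\ge0$ for $n>n_0$. If $k_n$ is nonincreasing, then $\sum_nk_ns_n\le0$. The inequality is strict if $k_n$ is strictly decreasing and $s\not\equiv0$. The same holds if the sign pattern and the monotonicity are both reversed.

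*Proof.* Every term of $\sum_n(k_n-k_{n_0})s_n$ is nonpositive. In the strict case, some term with $n>n_0$ is negative. ∎

**Lemma 3.** Let $b,q\in(0,1)$ and $P(z)=(z-q)\psi(z)$. On $(0,1)$, we have $P'''>0$, and $F_b'''/P'''$ is nonincreasing.

*Proof.* Put $E(z)=q+2pz-z^2$ and
$$N(z)=\frac{(1-z)(1-bz)-z(1-bz)-bz(1-z)}{(1-bz)^2}.$$
Direct differentiation gives $P'''=E/(z^2(1-z)^2)$ and $F_b'''/P'''=(1-b)N/E$.

The function $E$ is concave and positive at $0$ and $1$. Hence $E>0$ and $-1/(1-z)\le E'/E\le1/z$. Moreover,
$$-\frac{2z}{1-bz}\le N\le\frac{1-z}{1-bz},\qquad N'=-\frac{2(1-2bz+b^2z)}{(1-bz)^3}\le-\frac2{1-bz}.$$
Thus $-NE'/E\le2/(1-bz)\le-N'$, which gives $(N/E)'\le0$. ∎

The plan of combining local maximality with connectedness appears in [7]. We prove the version we need.

**Lemma 4.** Suppose every KKT point of $I$ is a strict local maximum and is isolated among KKT points. Then there is exactly one KKT point, and cyclic coordinate maximization always converges to it.

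*Proof.* Let $\mathcal T$ be one round of coordinate maximization. Each coordinate maximizer is unique, so $\mathcal T$ is continuous. We have $I(\mathcal T\mu)\ge I(\mu)$, with equality only at KKT points. Hence every limit point of an orbit is a KKT point.

Let $\bar\mu$ be a KKT point. Take a compact neighborhood $\mathcal N$ in which $\bar\mu$ is the only KKT point and the only maximizer. Take a smaller neighborhood $\mathcal N'$ with $\mathcal T\mathcal N'\subset\mathcal N$. For small $\varepsilon>0$, the set $\{\mu\in\mathcal N:I(\mu)>I(\bar\mu)-\varepsilon\}$ lies in $\mathcal N'$. It is therefore an invariant neighborhood of $\bar\mu$, and every orbit in it converges to $\bar\mu$.

So every orbit converges, and the basins of the KKT points are disjoint, relatively open sets that cover $[0,1]^M$. The cube is connected, so there is only one basin. ∎
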